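\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\wrong}{\mathit{wrong}}

\title{Typed SLD-Resolution: A Short Proof of a Corrected Soundness Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Soundness of Typed SLD-Resolution}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Barbosa, Florido and Santos Costa introduced TSLD-resolution, which reports run-time type errors in logic programs. Their soundness theorem says that computed answers follow from the program, and that programs and queries with a type error are ill-typed. We show that each of these three claims fails if the definitions are read literally. We then prove all three, for all programs and queries, under two conventions that the original argument uses tacitly: a clause stands for all its instances, and a predicate absent from the least Herbrand model has an empty domain in the interpretations derived from that model. The second convention is unnecessary when every predicate called in a clause body or in the query occurs in that model. The first claim reduces to modus ponens, and the other two follow from one lifting lemma.
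\end{abstract}

\section{Introduction}

Types give a logic programmer a way to tell a question whose answer is no from a question that makes no sense. Typed SLD-resolution (TSLD), due to Barbosa, Florido and Santos Costa \cite{BFC22}, draws this distinction at run time: unifying $1$ with $2$ gives $\false$, while unifying $1$ with $a$ gives $\wrong$. Their main result, Theorem~3 of \cite{BFC22},\footnote{All references to \cite{BFC22} are to the arXiv version.} states that this mechanism is sound for a three-valued declarative semantics. It has three parts, concerning answers, type errors in programs, and type errors in queries.

The original proof starts from a run-time error and looks for an atom that is responsible for it. A small program shows the difficulty with this approach.

\begin{example}\label{ex:intro}
Take the program
\begin{verbatim}
p(1).
q(a).
r(X) :- p(X), q(X).
\end{verbatim}
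Every derivation of $r(Y)$ ends in $\wrong$. Yet $p(X)$ makes sense when $X$ is an integer, and $q(X)$ makes sense when $X$ is an atom. Neither body atom is at fault alone.\footnote{This refutes Lemma~1 of \cite{BFC22}, both as printed and with the evidently intended $\neq$ in place of $=$.}
\end{example}

We argue in the opposite direction. From a model we obtain proof trees in which only the types have to match. A derivation that takes its clauses from these trees may fail, but it terminates and does not go wrong. This one lemma gives both parts on type errors, and the part on answers needs only modus ponens. We thereby dispense with the comparison of typed and untyped unification, the lemma on blamed clauses, the imported theory of resultants, and the encoding of a query as a new clause, all of which appear in \cite{BFC22}. No result of that paper is assumed.

The statement itself needs repair. On the literal reading of the definitions all three parts are false (Examples~\ref{ex:inst} and~\ref{ex:absent}), so we do not prove that reading. We prove the three parts under two conventions: clauses may be instantiated, and predicates absent from the least Herbrand model have empty domains in derived interpretations. We also give conditions under which the literal reading holds.

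The techniques have well-known ancestors. Our induction is the one in St\"ark's proof of the completeness of SLD-resolution \cite{Sta90}, applied to types and extended to failing steps. Trees of clauses at the level of types appear as the type skeletons of Deransart and Smaus \cite{DS01}, who study subject reduction for programs with declared predicate types. Evaluating a program over an algebra of abstract values is familiar from abstract interpretation \cite{BBD94}. That unification preserves types is standard \cite[Lemma~6]{DS01}, and our treatment of answers is the classical one \cite{Llo84}. Later work extends typed unification to regular types \cite{BFC24} and implements TSLD-resolution \cite{GBE26}, but we know of no other proof of the soundness theorem.

Section~2 fixes notation. Section~3 recalls typed unification and states the one property of it that we need. Section~4 recalls TSLD-resolution and states the lifting lemma. Section~5 contains the declarative semantics, the counterexamples and the theorem, and Section~6 concludes. Complete proofs are in the appendix.

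\section{Preliminary Concepts}

\subsection{Three-Valued Logic}

The truth values are $\true$, $\false$ and $\wrong$. A connective returns $\wrong$ if some argument is $\wrong$, and otherwise behaves classically (weak Kleene logic). Thus a conjunction is $\true$ exactly when all its members are, and modus ponens holds: if $u$ and $u\to v$ are $\true$, so is $v$.

\subsection{Programs and Queries}

Terms are variables $X$, constants $k$, and compound terms $f(t_1,\dots,t_n)$ with $n\geq1$. A query is a finite sequence of atoms $p(t_1,\dots,t_n)$, and $\square$ is the empty query. A program is a finite set of clauses $H\leftarrow\bar B$, where $H$ is an atom and $\bar B$ a query. Symbols of different arities count as different. A unifier $\theta$ is most general (an mgu) if every unifier equals $\delta\circ\theta$ for some substitution $\delta$.

\subsection{Types}

Every constant has one of the base types \emph{int}, \emph{float}, \emph{atom} and \emph{string}. A \emph{type} is a base type or an expression $f(\sigma_1,\dots,\sigma_n)$ in which the $\sigma_i$ are types. A \emph{context} $\Delta$ assigns a type to each variable. We extend it to terms and atoms: $\Delta(k)$ is the base type of $k$, and
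\[
\Delta(g(t_1,\dots,t_n))=g(\Delta(t_1),\dots,\Delta(t_n))
\]
for a function or predicate symbol $g$. We call $\Delta(A)$ the type of the atom $A$ in $\Delta$. The type of a ground term or atom does not depend on the context.

\section{Typed Unification}

We recall the algorithm of \cite{BFC22}, a variant of that of Martelli and Montanari \cite{MM82}, with its eleven rules collected into six groups.

\begin{definition}[Typed Unification]
To unify $p(t_1,\dots,t_n)$ and $p(s_1,\dots,s_n)$, start with the equations $t_i=s_i$ and a flag set to $\true$. Apply the following rules, in any order, for as long as possible.
\begin{enumerate}
\item[(a)] Replace $f(u_1,\dots,u_m)=f(v_1,\dots,v_m)$ by the equations $u_j=v_j$.
\item[(b)] Delete $k=k$ or $X=X$.
\item[(c)] Replace $t=X$ by $X=t$, if $t$ is not a variable.
\item[(d)] Given $X=t$, where $X$ occurs in another equation but not in $t$, substitute $t$ for $X$ in all other equations.
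\item[(e)] Delete an equation and set the flag to $\false$, if it equates distinct constants of one type, or is $X=t$ with $X$ a proper subterm of $t$.
\item[(f)] Halt with $\wrong$ on an equation between constants of different types, between a constant and a compound term, or between compound terms with different outermost symbols.
\end{enumerate}
When no rule applies, the result is $\false$ if the flag is $\false$. Otherwise unification \emph{succeeds}, and returns the remaining equations as a substitution.
\end{definition}

The first assertion of the next lemma corresponds to Theorem~2 of \cite{BFC22}. The second allows us to apply it repeatedly along a derivation.

\begin{lemma}[Preservation of Types]\label{lem:unif}
If $\Delta(A)=\Delta(H)$, then typed unification of $A$ and $H$ succeeds or returns $\false$. If it succeeds and $\theta$ is any mgu of $A$ and $H$, there is a context $\Delta'$ with $\Delta'(\theta(t))=\Delta(t)$ for all terms $t$.
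\end{lemma}

\section{Operational Semantics}

From now on $P$ is a fixed program. Sections~4.1 and~4.2 recall notions of \cite{BFC22}.

\subsection{TSLD-derivation}

A step selects an atom $A$ in a query $\bar A_1,A,\bar A_2$, and an \emph{input clause} $H\leftarrow\bar B$ of $P$ for the predicate of $A$, renamed apart from the query. The next query depends on the typed unification of $A$ and $H$:
\[
\bar A_1,A,\bar A_2\ \Longrightarrow\
\begin{cases}
\theta(\bar A_1,\bar B,\bar A_2) & \text{if it succeeds, where $\theta$ is an mgu,}\\
\false,\bar A_1,\bar A_2 & \text{if it returns }\false,\\
\wrong & \text{if it returns }\wrong.
\end{cases}
\]
The marker $\false$ is never selected or removed, and its copies are identified. A \emph{derivation} is a sequence of steps ending in $\square$, $\false$ or $\wrong$. It is then \emph{successful}, \emph{failed} or \emph{erroneous}, respectively.

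Let a successful derivation have renamed input clauses $c_1,\dots,c_n$ and mgus $\theta_1,\dots,\theta_n$. Its \emph{computed answer} is $\theta_n\circ\dots\circ\theta_1$. We call the clauses $(\theta_n\circ\dots\circ\theta_i)(c_i)$ the \emph{instances used} by it.

\subsection{TSLD-tree}

A \emph{TSLD-tree} for $Q$ has root $Q$. In each node that contains atoms one atom is selected, and there is a child for each clause for its predicate, obtained by a step. We allow any selection rule. The tree is \emph{finitely erroneous} if it is finite and every branch ends in $\wrong$. A clause is \emph{blamed} if every derivation in the tree that has it as an input clause is erroneous. A \emph{generic query} consists of one atom $p(X_1,\dots,X_n)$ for each predicate that heads a clause of $P$, with no variable repeated anywhere.

\begin{definition}[Type Errors]
There is a \emph{type error in the program} $P$ if the TSLD-tree for a generic query has a blamed clause. There is a \emph{type error in the query} $Q$ if there is none in $P$ and the TSLD-tree for $Q$ is finitely erroneous.
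\end{definition}

\subsection{Type Trees}

To rule out either kind of error we must exhibit suitable derivations that are not erroneous. The following trees tell us which clauses to choose.

\begin{definition}[Type Tree]
Type trees are the finite trees built by the following rule. Let $c=H\leftarrow B_1,\dots,B_m$ be a clause of $P$, with $m\geq0$, and let $\Gamma$ be a context. If $T_j$ is a type tree for $\Gamma(B_j)$ for each $j$, then the tree with root $(c,\Gamma)$ and immediate subtrees $T_1,\dots,T_m$ is a \emph{type tree for} $\Gamma(H)$. Its \emph{root clause} is $c$.
\end{definition}

\begin{lemma}[Lifting]\label{lem:lift}
Let $Q=A_1,\dots,A_n$ be a query, $\Delta$ a context, and $T_i$ a type tree for $\Delta(A_i)$ for each $i$. Then every TSLD-tree for $Q$ contains a successful or failed derivation whose input clauses include the root clause of every $T_i$.
\end{lemma}

One context must serve for all the atoms of $Q$. This is the condition that the query $p(X),q(X)$ of Example~\ref{ex:intro} cannot meet.

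\section{Declarative Semantics}

The definitions below are those of \cite{BFC22}, apart from the two marked conventions.

\subsection{Domains and Interpretations}

Each type $\sigma$ has a non-empty domain $D_\sigma$, and these domains are pairwise disjoint. A constant denotes an element of the domain of its type. A function symbol $f$ denotes an operation that sends each $D_{\sigma_1}\times\dots\times D_{\sigma_n}$ into $D_{f(\sigma_1,\dots,\sigma_n)}$. A \emph{state} $\Sigma$ gives each variable a value in one of these domains, and hence each term $t$ a value $\sem{t}_\Sigma$. It \emph{complies} with $\Delta$ if $\Sigma(X)\in D_{\Delta(X)}$ for all $X$. In that case $\sem{t}_\Sigma\in D_{\Delta(t)}$ for all $t$. Every context has a complying state.

An \emph{interpretation} $I$ assigns to each predicate $p$ a function $I(p)$ with values in $\{\true,\false\}$, whose domain is a union of products $D_{\sigma_1}\times\dots\times D_{\sigma_n}$. The value $\sem{p(t_1,\dots,t_n)}_{I,\Sigma}$ is $I(p)(\sem{t_1}_\Sigma,\dots,\sem{t_n}_\Sigma)$ when this is defined, and $\wrong$ otherwise. Queries are evaluated as conjunctions and clauses as implications.

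\subsection{Models}

An interpretation $I$ is a \emph{model in $\Delta$} of an atom, query or clause $E$ if $\sem{E}_{I,\Sigma}=\true$ for every $\Sigma$ complying with $\Delta$. It is a model of a set of clauses in $\Delta$ if it is a model of each of them in $\Delta$.

In \cite{BFC22}, $E_1\models E_2$ means that every model of $E_1$ in a context is a model of $E_2$ in that context. Soundness fails if this is applied literally with $P$ in place of $E_1$.

\begin{example}\label{ex:inst}
Let $P$ consist of the fact $p(X)$. The query $p(1),p(a)$ succeeds. Given any context $\Delta$, let $I(p)$ have domain $D_{\Delta(X)}$ and be constantly $\true$. Then $I$ is a model of $P$ in $\Delta$, but the query has value $\wrong$.
\end{example}

A context gives a clause variable a single type, while resolution may use the clause at several. Lemma~2 of \cite{BFC22} passes from a clause to its instances without comment, and we make that passage part of the definition.

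\medskip\noindent
\textbf{Convention 1.} $P\models E$ means that there is a finite set of instances of clauses of $P$ such that, in every context, each model of this set is a model of $E$.
\medskip

In particular, $P\models E$ implies that an interpretation which is a model of $P$ in all contexts is a model of $E$ in all contexts.

\subsection{Type Errors}

Let $S=T_P\uparrow\omega$ be the least Herbrand model of $P$. It is the least set of ground atoms that contains the head of a ground instance of a clause whenever it contains all the body atoms. An interpretation $I$ is \emph{derived} from $S$ if every predicate $p$ occurring in $S$ satisfies the following condition.
\begin{itemize}
\item[$(*)$] For each product $D_{\sigma_1}\times\dots\times D_{\sigma_n}$ in the domain of $I(p)$, some atom of $S$ has type $p(\sigma_1,\dots,\sigma_n)$.
\end{itemize}

\begin{definition}[Ill-typed Program and Query]
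The program $P$ is \emph{ill-typed} if no derived interpretation is a model of $P$ in any context. A query $Q$ is \emph{ill-typed with respect to $P$} if no derived interpretation is a model of both $P$ and $Q$ in the same context.
\end{definition}

Nothing is required here of the predicates absent from $S$. If they are left free, both claims about type errors fail.

\begin{example}\label{ex:absent}
Let $P$ be
\begin{verbatim}
r(1).
p(1) :- r(2).
q(1) :- p(a).
\end{verbatim}
Then $S=\{r(1)\}$. The last clause is blamed for a generic query: using it introduces $p(a)$, which can only be resolved against the head $p(1)$, giving $\wrong$. Let $I(r)$ be defined on the integers and $\true$ only at $1$. Let $I(p)$ and $I(q)$ be defined on the integers and atoms and constantly $\false$. This is a derived model, so $P$ has a type error but is not ill-typed.

Now delete the last clause. A generic query has a failed derivation using both remaining clauses, so the program has no type error, while the query $p(a)$ has one. Making $I(p)$ constantly $\true$ gives a derived model of the program and of $p(a)$, so this query is not ill-typed.
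\end{example}

\noindent
\textbf{Convention 2.} A derived interpretation satisfies $(*)$ for every predicate. That is, the predicates absent from $S$ have empty domain.
\medskip

The original proof of part~2 below relies on this convention when it infers that an atom matching nothing in $S$ has value $\wrong$. The original proof of part~3, however, interprets an absent predicate freely. We use the convention only through the next lemma.

\begin{lemma}[Existence of Type Trees]\label{lem:tree}
Let $I$ be derived, let $\Sigma$ comply with $\Delta$, and let $A$ be an atom with $\sem{A}_{I,\Sigma}\neq\wrong$. If Convention~2 is in force, or the predicate of $A$ occurs in $S$, then $\Delta(A)$ has a type tree.
\end{lemma}

\subsection{Soundness of TSLD-resolution}

\begin{theorem}[Soundness of TSLD-resolution]\label{thm:sound}
Under Conventions~1 and~2, the following hold for every program $P$ and query $Q$.
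\begin{enumerate}
\item If $Q$ has a successful derivation with computed answer $\theta$, then $P\models\theta(Q)$.
\item If there is a type error in $P$, then $P$ is ill-typed.
\item If there is a type error in $Q$, then $Q$ is ill-typed with respect to $P$.
\end{enumerate}
\end{theorem}

The same proof gives the following for the literal definitions.

\begin{corollary}[Soundness without the Conventions]\label{cor:lit}
Drop both conventions.
\begin{enumerate}
\item Let a successful derivation of $Q$ have computed answer $\theta$, and let $\Delta$ be a context. Suppose each instance used has the form $\delta(c)$, where $c\in P$ and $\Delta(\delta(X))=\Delta(X)$ for all variables $X$ of $c$. Then every model of $P$ in $\Delta$ is a model of $\theta(Q)$ in $\Delta$.
\item Part~2 of the theorem holds if every predicate in a clause body occurs in $S$.
\item Part~3 of the theorem holds if every predicate in $Q$ occurs in $S$.
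\end{enumerate}
\end{corollary}

Convention~2 is severe, as it makes a program ill-typed as soon as one of its predicates never succeeds. The proof tolerates a milder rule, because it uses only the conclusion of Lemma~\ref{lem:tree}. An absent predicate $p$ may be defined on any products $D_{\sigma_1}\times\dots\times D_{\sigma_n}$ for which $p(\sigma_1,\dots,\sigma_n)$ has a type tree. In Example~\ref{ex:absent} this permits $p$ to be defined on the integers.

\section{Conclusions and Future Work}

With the two conventions in place, the soundness of TSLD error reports is a completeness property at the level of types: type trees lift to derivations that do not go wrong. The argument is independent of the selection rule and of the choice of mgus.

\textbf{Regular types:} the lifting lemma depends on the unification algorithm only through Lemma~\ref{lem:unif}. It is natural to try the same approach for the regular types of \cite{BFC24,GBE26}. There a term such as the empty list has several types, so a context no longer determines the type of a term. We have not treated that case.

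\appendix

\section{Proofs for Lemmas and Theorems}

\subsection*{Lemma~\ref{lem:unif} (Preservation of Types)}

\begin{proof}
Initially every equation $s=t$ satisfies $\Delta(s)=\Delta(t)$. Rules (a)--(e) preserve this property; for (d), note that replacing a variable by a term of the same type changes no type. Rule (f) requires an equation that violates the property, so it never applies.

Termination is as for untyped unification. Call a variable of the equations \emph{unsolved} unless its only occurrence is as a left-hand side. Rule (d) reduces the number of unsolved variables, and no rule increases it. Rules (a), (b) and (e) reduce the number of symbol occurrences. Rule (c) increases neither number, and reduces the number of equations to which (c) applies.

On success only rules (a)--(d) were used, and they preserve unifiers. The final equations have the form $X_i=u_i$, with each $X_i$ occurring just once. Hence $\mu=[X_i\mapsto u_i]_i$ unifies $A$ and $H$. Since $\Delta(X_i)=\Delta(u_i)$, we have $\Delta(\mu(t))=\Delta(t)$ for all $t$. Write $\mu=\delta\circ\theta$ and put $\Delta'(X)=\Delta(\delta(X))$. Then $\Delta'(\theta(t))=\Delta(\mu(t))=\Delta(t)$. \qed
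\end{proof}

\subsection*{Lemma~\ref{lem:lift} (Lifting)}

\begin{proof}
We allow $Q$ to carry the marker $\false$, and use induction on the total number of nodes in $T_1,\dots,T_n$. If $n=0$, then $Q$ is already $\square$ or $\false$.

Otherwise let $A_i$ be the selected atom and $(c,\Gamma)$ the root of $T_i$. Then $c$ is a clause for the predicate of $A_i$, so $Q$ has a child obtained with a variant $H\leftarrow\bar B$ of $c$. This variant shares no variable with $Q$. We may therefore redefine $\Delta$ on its variables, giving them the types that $\Gamma$ gives to the corresponding variables of $c$. Now $\Delta(H)=\Delta(A_i)$, and the immediate subtrees of $T_i$ are type trees for the types in $\Delta$ of the atoms of $\bar B$. Lemma~\ref{lem:unif} leaves two cases.
\begin{itemize}
\item Unification returns $\false$. The step deletes $A_i$. We delete $T_i$ and keep $\Delta$.
\item Unification succeeds. The step replaces $A_i$ by $\bar B$ and applies an mgu. We replace $T_i$ by its immediate subtrees, and $\Delta$ by the context $\Delta'$ of Lemma~\ref{lem:unif}.
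\end{itemize}
In both cases the child satisfies the hypothesis with fewer nodes. By induction it has a successful or failed derivation that uses the root clause of every $T_j$ with $j\neq i$. The step just taken uses $c$. \qed
\end{proof}

\subsection*{Lemma~\ref{lem:tree} (Existence of Type Trees)}

\begin{proof}
By $(*)$ and the disjointness of the domains, $\Delta(A)$ is the type of an atom of $S$. The type of every atom of $S$ has a type tree, by induction on the generation of $S$. Indeed, if the atom is the head of a ground instance $\gamma(c)$ whose body atoms were generated earlier, put their trees under the root $(c,\Gamma)$, where $\Gamma(X)$ is the type of $\gamma(X)$ for each variable $X$ of $c$. \qed
\end{proof}

\subsection*{Theorem~\ref{thm:sound} (Soundness of TSLD-resolution)}

\begin{proof}
(1) It suffices to show that $\theta(Q)$ is $\true$ for any $I$ and $\Sigma$ that make the instances used $\true$. We use induction on the length of the derivation, the case $Q=\square$ being trivial. Let the first step resolve $A$ in $Q=\bar A_1,A,\bar A_2$ with $H\leftarrow\bar B$. The induction hypothesis for the remaining steps says that $\theta(\bar A_1,\bar B,\bar A_2)$ is $\true$. The first instance used is $\theta(H\leftarrow\bar B)$, so $\theta(H)$ is $\true$ by modus ponens. Since $\theta(H)=\theta(A)$, the query $\theta(Q)$ is $\true$.

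\smallskip
(2) Suppose that a derived interpretation is a model of $P$ in $\Delta$. In a complying state no body atom is $\wrong$, since its clause would then be $\wrong$. By Lemma~\ref{lem:tree}, $\Delta(B)$ has a type tree for every body atom $B$. Hence every clause $H\leftarrow\bar B$ of $P$ is the root clause of a type tree for $\Delta(H)$.

Let $c$ be any clause and $G$ any generic query. For each atom $p(X_1,\dots,X_n)$ of $G$ choose a clause for $p$, taking $c$ for its own predicate. If the chosen clause has head $p(t_1,\dots,t_n)$, give $X_j$ the type $\Delta(t_j)$. These assignments are compatible because no variable is repeated in $G$. In the resulting context, the type of each atom of $G$ has a type tree whose root clause is the chosen one. By Lemma~\ref{lem:lift}, some successful or failed derivation in the TSLD-tree for $G$ uses $c$. So no clause is blamed, and $P$ has no type error.

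\smallskip
(3) Suppose that a derived interpretation is a model of $Q$ in $\Delta$. In a complying state every atom $A$ of $Q$ is $\true$, so $\Delta(A)$ has a type tree by Lemma~\ref{lem:tree}. By Lemma~\ref{lem:lift}, the TSLD-tree for $Q$ contains a successful or failed derivation. It is therefore not finitely erroneous, and $Q$ has no type error. \qed
\end{proof}

\subsection*{Corollary~\ref{cor:lit} (Soundness without the Conventions)}

\begin{proof}
For (1), let $I$ be a model of $P$ in $\Delta$ and let $\Sigma$ comply with $\Delta$. The value of $\delta(c)$ in $\Sigma$ equals the value of $c$ in the state obtained from $\Sigma$ by giving each variable $X$ of $c$ the value $\sem{\delta(X)}_\Sigma$. By hypothesis this state also complies with $\Delta$. So all the instances used are $\true$ in $\Sigma$, and the proof of part~1 applies.

For (2) and (3), the proofs above apply Lemma~\ref{lem:tree} only to body atoms and to atoms of $Q$, respectively. The predicates of these atoms occur in $S$, so Convention~2 is not needed. \qed
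\end{proof}

\end{document}
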